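# PAC-Bayesian Model Averaging with Three Votes

Claude

*Autonomous unpublished manuscript*

**Abstract**

McAllester's PAC-Bayesian theorem bounds the loss of a concept drawn from a posterior in terms of the posterior's training loss and its KL-divergence from the prior. He asked whether model averaging admits a better guarantee. We show that it does, and that votes of three concepts are enough. The new guarantee uses the same two statistics and holds for every loss with values in $[0,1]$, where three concepts incur the median of their losses. It improves the leading term of McAllester's bound and of the sharper PAC-Bayes-kl bound. For small training loss and large divergence, the improvement amounts to dividing the divergence by a factor between $2\ln 2$ and $2$. Up to logarithmic terms, no learning rule has a better guarantee in these two statistics for binary classification, and no stochastic model selection rule has a guarantee better than PAC-Bayes-kl. A single deterministic majority of three concepts attains the optimal leading term.

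**Keywords:** PAC-Bayesian learning, model averaging, majority vote, Gibbs distribution, lower bounds.

## 1 Introduction

A PAC-Bayesian guarantee starts from a prior $P$ on concepts and a sample of size $m$. Suppose some distribution $Q$ on concepts has training loss $q$ and divergence $D(Q\|P)=rm$. The guarantee converts these two numbers into a bound on the loss on new instances, and it is valid however badly the prior was chosen.

The basic example is Theorem 1 of McAllester [22]. With probability at least $1-\delta$, every $Q$ has expected loss

$$l(Q)\le q+\sqrt{\frac{D(Q\|P)+\ln\frac1\delta+\ln m+2}{2m-1}}. \tag{1}$$

Langford and Seeger [18] and Maurer [21] sharpened this to the PAC-Bayes-kl bound. Apart from a confidence term, that bound is the solution $p\ge q$ of

$$q\ln\frac qp+(1-q)\ln\frac{1-q}{1-p}=r. \tag{2}$$

Both bounds concern stochastic model selection, which predicts with one concept drawn from $Q$. Model averaging predicts with the majority of the concepts under a posterior. McAllester expected averaging to do better and left a guarantee to that effect as an open problem. The usual argument points the other way, since it bounds the error of a majority vote by twice the error of a random voter.

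This paper shows that voting replaces (2), whenever its solution is below $1/2$, by

$$q\ln\frac qp+(2p-q)\ln\frac{2p-q}{p}=r. \tag{3}$$

For $r>0$ the solution of (3) is strictly smaller than that of (2). The predictor draws either one concept or three from a Gibbs posterior and follows their majority. We also determine the optimal dependence on the confidence parameter. Lower bounds show that (2) is the limit for stochastic model selection and that (3) is the limit for all learning rules.

Section 2 states the results, Section 3 compares them with earlier work, and Sections 4 to 6 contain the proofs.

## 2 Summary of the Main Results

We work in the setting of [22]. The prior $P$ is a probability measure on an arbitrary concept class $\mathcal C$, and the loss $l(c,x)\in[0,1]$ is jointly measurable. The sample $S=(x_1,\dots,x_m)$ consists of independent draws from an unknown distribution. For a distribution $Q$ on $\mathcal C$, let $l(Q)$ be the expected loss of $c\sim Q$ on a new instance, and let $\hat l(Q)$ be its expected average loss on $S$. We only consider $Q$ with $D(Q\|P)<\infty$.

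Write $\mathrm{kl}(q\|p)$ for the left side of (2), and put

$$K(q,x)=\sup\{p\in[0,1]:\mathrm{kl}(q\|p)\le x\}.$$

The PAC-Bayes-kl bound ([21, Theorem 5], with [11, Lemma 19] for $m<8$) says that with probability at least $1-\delta$, for all $Q$,

$$l(Q)\le K\left(\hat l(Q),\ \frac{D(Q\|P)+\ln(2\sqrt m/\delta)}{m}\right). \tag{4}$$

Since $K(q,x)\le q+\sqrt{x/2}$, this implies (1).

A *committee* is a triple of concepts, with repetitions allowed. Its loss on an instance is the median of its members' losses. In the usual prediction problems this bounds the loss of an actual predictor.

- In classification with any number of labels, the majority vote is right whenever two members are right.
- For real predictions and a loss that is quasi-convex in the prediction, such as absolute or squared loss, use the median prediction. It lies between the predictions of the two best members, so its loss is at most the median loss.

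For a committee $V$, or a distribution $V$ on committees, $l(V)$ denotes the expected loss.

The new guarantee has two parameters, $\lambda>0$ and $0<b\le1$. Put

$$s=\left(\frac{1+e^{-\lambda}}2\right)^b,\qquad \gamma=\frac{1-e^{-\lambda}}{1+e^{-\lambda}},\qquad \kappa=\frac{b\gamma}{(1+\gamma)^b-1}.$$

Since $b\gamma\ln2\le b\ln(1+\gamma)\le(1+\gamma)^b-1\le b\gamma$, we have $1\le\kappa\le1/\ln2<3/2$. Define the Gibbs posterior after $t$ instances by

$$dQ_t(c)=\frac1{W_t}\exp\Big(-\lambda\sum_{i\le t}l(c,x_i)\Big)\,dP(c),$$

where $W_t$ is the normalizing constant. Let $V_t$ be the following distribution on committees:

> With probability $2(\kappa-1)$, draw three concepts independently from $Q_t$. Otherwise draw one concept from $Q_t$ and repeat it three times.

Let $V^{\lambda,b}=\frac1m\sum_{t=0}^{m-1}V_t$.

The parameters are chosen from a finite grid. For an integer $N\ge2$, let $\Gamma_N$ consist of the pairs $(\lambda,b)$ determined by

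$$e^{-\lambda}=(i/N)^2,\qquad s=\frac{1+(j/N)^2}{2},\qquad 1\le i\le j\le N-1.$$

Take $N=\lceil\sqrt{2m}\rceil$ and $\eta=2\delta/(5m)$. Our rule outputs $V_S=V^{\lambda,b}$ for the first pair in $\Gamma_N$ that minimizes

$$U(\lambda,b)=\frac{1-(\eta W_m^b)^{1/m}}{2(1-s)}. \tag{5}$$

For $q\in[0,1]$ and $r,\epsilon\ge0$, define

$$\Psi(q,r,\epsilon)=\inf_{\lambda>0,\ 0<b\le1}\ \frac{1-e^{-b(\lambda q+r)-\epsilon}}{2(1-s)}. \tag{6}$$

**Theorem 1** *Let $m\ge1$, $0<\delta<1$ and $\epsilon=(\ln\frac1\delta+\ln m+2)/m$. With probability at least $1-\delta$, the following hold for all $Q$ simultaneously, where $q=\hat l(Q)$ and $r=D(Q\|P)/m$:*

$$l(Q)\le K(q,r+\epsilon), \tag{7}$$

$$l(V_S)\le\Psi(q,r,\epsilon)\quad\text{whenever }\Psi(q,r,\epsilon)<\tfrac12. \tag{8}$$

Inequality (7) is known and implies (1). The new assertion is (8). The next theorem compares the two.

**Theorem 2**

*(a) We always have $\Psi(q,r,\epsilon)\le K(q,r+\epsilon)$, with equality if $\Psi(q,r,\epsilon)\ge1/2$.*

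*(b) Suppose $r>0$ and $K(q,r)<1/2$. As $\epsilon\downarrow0$, $\Psi(q,r,\epsilon)$ decreases to $\Psi(q,r,0)$, which is the unique solution $p\in(q,1/2)$ of (3). This solution is strictly smaller than $K(q,r)$.*

A learner can therefore always guarantee loss $\Psi(q,r,\epsilon)$. It uses $V_S$ when this number is below $1/2$, and $Q$ otherwise. With the confidence terms omitted, Taylor expansion of (2) and (3) gives the following comparison.

| Guarantee | $q=0$ and $r<\ln 2$ | fixed $q\in(0,1/2)$ and $r\to0$ |
|---|---|---|
| McAllester | $\sqrt{r/2}$ | $q+\sqrt{r/2}$ |
| PAC-Bayes-kl | $1-e^{-r}$ | $q+(1+o(1))\sqrt{2q(1-q)r}$ |
| Theorem 1 | $r/(2\ln2)$ | $q+(1+o(1))\sqrt{qr}$ |

For a finite example, take $m=60000$, $\delta=0.05$, $\hat l(Q)=0.02$ and $D(Q\|P)=6000$. Bound (1) is about $0.244$. Bound (4) exceeds $0.150$, even with the whole term $\ln(2\sqrt m/\delta)$ deleted. Bound (8) is below $0.128$, as $\lambda=2.4$ and $b=0.09$ show.

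The smaller logarithm in (4) need not be given up. Maurer's proof applies Markov's inequality to a variable with mean at most $e^{1/(12m)}\sqrt{\pi m/2}+2$ [21, Theorem 1]. For $m\ge100$ this is at most $\frac32\sqrt m$, so (4) fails with probability at most $3\delta/4$. Hence (4) as written, and Theorem 1 with $\delta/4$ in place of $\delta$, hold together with probability at least $1-\delta$.

Model averaging in the sense of [22] uses one deterministic vote. Such a vote can be extracted from $V_S$ without further data.

**Theorem 3** *There is a randomized procedure that outputs one committee $T$ with the following property. With probability at least $1-2\delta$ over the sample and the procedure, for all $Q$ with $\Psi(q,r,\epsilon)<1/2$ in the notation of Theorem 1,*

$$\sqrt{l(T)}\le\sqrt{\Psi(q,r,\epsilon)}+5\sqrt{\frac{\ln(6m^2/\delta)}m}.$$

In classification, $T$ is the ordinary majority vote under a posterior supported on at most three concepts.

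The last theorem shows that $\Psi$ cannot be improved, and that it cannot be reached by stochastic model selection.

**Theorem 4** *Let $0<\delta\le1/4$ and $r\ge0$, and let $q\in[0,1]$ be a multiple of $1/m$. Put*

$$M=\lceil2(m+1)e^{rm}\rceil,\qquad \epsilon_-=\frac1m\max\left\{0,\ \ln\frac1{2(m+1)\delta}\right\}.$$

*In each case below there is a binary classification problem with $M$ concepts in which, with probability greater than $\delta$, some concept has training error at most $q$.*

*(a) If $0<p<1/2$ and $p\le\Psi(q,r,\epsilon_-)$, the problem can be chosen so that every predictor, randomized or not, has error at least $p$.*

*(b) If $0<p<1$ and $p\le K(q,r+\epsilon_-)$, it can be chosen so that $l(Q)=p$ for every distribution $Q$ on the concepts.*

Under the uniform prior, a point mass has divergence $\ln M=rm+O(\ln(m+1))$. Consider any guarantee $B(\hat l(Q),D(Q\|P))$ that is nondecreasing in both arguments and holds, for some learning rule, on all problems with confidence $1-\delta$. Part (a) forces

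$$B(q,\ln M)\ge\min\{\tfrac12,\Psi(q,r,\epsilon_-)\}.$$

This matches Theorem 1 up to additive logarithmic terms in $D(Q\|P)$ and $\ln(1/\delta)$, since a fair coin has error $1/2$. If the rule performs stochastic model selection, with any posterior it likes, part (b) forces $B(q,\ln M)\ge K(q,r+\epsilon_-)$.

Thus, for $q$ and $r$ as in Theorem 2(b), fixed $\delta$ and large $m$, the deterministic vote of Theorem 3 has a better guarantee than any stochastic model selection rule can have.

## 3 Related Work

Catoni [3] proved, for each fixed $\lambda$, a bound on $l(Q)$ given by the expression in (6) with $b=1$. Germain et al. [10] observed that its infimum over $\lambda$ is $K$. Foong et al. [7] showed that the generic change-of-measure proof cannot do better than (4) with $\ln(2\sqrt m)$ deleted. Theorem 1 passes this limit by changing the predictor, which Theorem 4(b) shows to be necessary. That part of Theorem 4 is a version of the known tightness of Occam bounds [17].

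Other refinements use more information than $\hat l(Q)$ and $D(Q\|P)$. Examples are empirical variances [24], betting statistics [13] and divergences smaller than KL [15]. These can be better than (8) on particular problems. They still bound $l(Q)$, however, so on the problem of Theorem 4(b) none of them can correctly certify a value below $p$.

PAC-Bayesian bounds for majority votes typically use margins [19] or the disagreement between voters [11]. Lacasse et al. [16] study votes of finitely many independent draws from a posterior. Applying (4) to such a vote multiplies the divergence by the number of voters. Freund, Mansour and Schapire [8] analyze an exponentially weighted vote that may abstain. Theorem 1 needs no margin, disagreement or abstention condition.

The closest earlier results come from on-line learning. Vovk [25] and Cesa-Bianchi et al. [5] give randomized binary predictors whose expected number of mistakes is at most

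$$\frac{\lambda k+\ln M}{2\ln\big(2/(1+e^{-\lambda})\big)}$$

when one of $M$ experts makes $k$ mistakes. After division by $m$, this is the limit of the expression in (6) at $\epsilon=0$ as $b\to0$. So the curve (3) is already implicit in their work, and a standard conversion to the batch setting [4] recovers it for their predictors with a separate deviation term. What we add is:

- the optimal joint dependence on divergence and confidence, with a matching lower bound;
- the fact that votes of three concepts attain it, which gives a deterministic majority vote with the optimal leading term;
- the extension, through medians, to every bounded loss.

Several ingredients are borrowed. Averaging over prefixes of the sample is the progressive mixture idea; see [2]. The selection step in Theorem 3 follows Cesa-Bianchi, Conconi and Gentile [4]. The power $b\le1$, and the form of the exponent in Lemma 3 below, are modeled on Gallager's random coding bound [9]. Majorities of three go back to Schapire [23] and give optimal expected error, up to constants, for realizable VC classes [1]. Mathiasen, Qian and Zhivotovskiy [20] recently determined the optimal agnostic rate for VC classes, also up to constants. Our complexity measure is different, and our concern is the exact leading term.

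## 4 Proof of Theorem 1

The first lemma relates the loss of a random committee on one instance to the change in the normalizing constant.

**Lemma 1** *Let $L,L_1,L_2,L_3$ be independent and identically distributed in $[0,1]$. Put $w=2(\kappa-1)$ and*

$$v=(1-w)\,E L+w\,E\,\mathrm{med}(L_1,L_2,L_3).$$

*Then $(Ee^{-\lambda L})^b\le1-2(1-s)v$.*

**Proof:** First suppose $L\in\{0,1\}$, and write $\Pr(L=0)=(1+z)/2$ with $z\in[-1,1]$. The median is zero with probability $\frac12+\frac14(3z-z^3)$. Hence

$$1-2v=\kappa z-(\kappa-1)z^3=:F(z).$$

Also $(Ee^{-\lambda L})^b=s(1+\gamma z)^b$ and $s(1+\gamma)^b=1$. Therefore

$$(Ee^{-\lambda L})^b=s+(1-s)G(z),\qquad G(z)=\frac{(1+\gamma z)^b-1}{(1+\gamma)^b-1}.$$

Since $1-2(1-s)v=s+(1-s)F(z)$, we must show $G\le F$.

The function $G$ is concave, with $G(0)=0$, $G'(0)=\kappa$ and $G(1)=1$. For $z\le0$ this gives $G(z)\le\kappa z\le F(z)$. For $0\le z\le1$ we use Taylor's formula and the fact that $-G''$ is nonincreasing:

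$$\begin{aligned}\kappa z-G(z)&=z^2\int_0^1(1-t)\,(-G''(tz))\,dt\\&\ge z^2\int_0^1(1-t)\,(-G''(t))\,dt=(\kappa-1)z^2\ge(\kappa-1)z^3.\end{aligned}$$

This proves the two-valued case.

For general $L$, put $L^\tau=1\{L>\tau\}$ and $A_\tau=Ee^{-\lambda L^\tau}$, so that $L=\int_0^1L^\tau d\tau$. Jensen's inequality in $\tau$ gives

$$\exp\Big(-\lambda L-\int_0^1\ln A_\tau\,d\tau\Big)\le\int_0^1\frac{e^{-\lambda L^\tau}}{A_\tau}\,d\tau.$$

The right side has expectation one. Taking expectations and using Jensen's inequality again,

$$(Ee^{-\lambda L})^b\le\exp\Big(b\int_0^1\ln A_\tau\,d\tau\Big)\le\int_0^1A_\tau^b\,d\tau.$$

Let $v_\tau$ be the value of $v$ for $L^\tau$. Thresholding commutes with the median, so $v=\int_0^1v_\tau\,d\tau$. Integrating $A_\tau^b\le1-2(1-s)v_\tau$ finishes the proof. □

**Lemma 2** *For fixed $\lambda$, $b$ and $\eta\in(0,1)$, we have $l(V^{\lambda,b})\le U(\lambda,b)$ with probability at least $1-\eta$.*

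**Proof:** We have $W_0=1$ and $W_{t+1}/W_t=E_{c\sim Q_t}e^{-\lambda l(c,x_{t+1})}$. Apply Lemma 1 to $L=l(c,x_{t+1})$ with $c\sim Q_t$, and average over $x_{t+1}$. This gives

$$E\big[W_{t+1}^b\mid x_1,\dots,x_t\big]\le W_t^b\,\big(1-2(1-s)\,l(V_t)\big).$$

The last factor depends only on $x_1,\dots,x_t$. It is positive because the left side is. Consequently

$$E\ \frac{W_m^b}{\prod_{t=0}^{m-1}\big(1-2(1-s)\,l(V_t)\big)}\le1.$$

By the arithmetic-geometric mean inequality, the denominator is at most $(1-2(1-s)\,l(V^{\lambda,b}))^m$. Markov's inequality now shows that with probability at least $1-\eta$,

$$\eta W_m^b\le\big(1-2(1-s)\,l(V^{\lambda,b})\big)^m.$$

This rearranges to the claim. □

Next we show that restricting the parameters to the grid costs little. Fix $q\in[0,1]$, $r\ge0$ and $0<p<1/2$, and define

$$H(\lambda,b)=-\ln(1-2p+2ps)-b(\lambda q+r).$$

The expression in (6) is less than $p$ exactly when $H(\lambda,b)>\epsilon$.

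Let $a(\lambda)=\ln\frac2{1+e^{-\lambda}}$, so that $s=e^{-ba(\lambda)}$. For $0\le\theta\le1$ put

$$R(\theta)=\sup_{\lambda>0}\,(\theta a(\lambda)-\lambda q).$$

Since $0<a(\lambda)\le\min\{\lambda/2,\ln2\}$, the function $R$ is nonnegative, convex, nondecreasing and $(\ln 2)$-Lipschitz, and it vanishes for $\theta\le2q$. For $\theta>2q$ and $\beta=e^{-\lambda}$, direct calculation gives

$$\theta a(\lambda)-\lambda q=\theta\,\mathrm{kl}\Big(\frac q\theta\Big\|\frac12\Big)-\theta\,\mathrm{kl}\Big(\frac q\theta\Big\|\frac\beta{1+\beta}\Big). \tag{9}$$

Thus $R(\theta)=\theta\,\mathrm{kl}(q/\theta\,\|\,1/2)$ for $\theta>2q$, and $R$ is strictly increasing there. Finally, put

$$J=\min_{0\le\theta\le2p}\ \big[\mathrm{kl}(\theta\|2p)+(R(\theta)-r)_+\big],$$

where $x_+=\max\{x,0\}$.

**Lemma 3** *We have $H(\lambda,b)\le J$ for all $\lambda$ and $b$. If $N\ge2$ and $J>17/(8N^2)$, then some pair in $\Gamma_N$ has $H(\lambda,b)\ge J-17/(8N^2)$. In particular, for every $\epsilon\ge0$,*

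$$\Psi(q,r,\epsilon)<p\iff J>\epsilon. \tag{10}$$

**Proof:** Let $\theta_s=2ps/(1-2p+2ps)$. Expanding the two divergences shows that, for every $\theta\in[0,1]$,

$$H(\lambda,b)=\mathrm{kl}(\theta\|2p)-\mathrm{kl}(\theta\|\theta_s)+b\,(\theta a(\lambda)-\lambda q-r). \tag{11}$$

The last term is at most $(R(\theta)-r)_+$, which proves $H\le J$.

Now suppose $J>17/(8N^2)$. Taking $\theta=2p$ in the definition of $J$ shows $R(2p)>r$. Hence $q<p$, and there is $\theta'\in[2q,2p)$ with $R(\theta')=r$. Put

$$\theta''=2q+\frac{p-q}{1-p}\in(2q,2p),\qquad\theta=\max\{\theta',\theta''\}.$$

Then $R(\theta)\ge r$, so

$$J\le\mathrm{kl}(\theta\|2p)+R(\theta)-r. \tag{12}$$

Define

$$\beta_*=\frac q{\theta-q}\in[0,1),\qquad s_*=\frac{\theta(1-2p)}{2p(1-\theta)}\in(0,1).$$

These satisfy $\beta_*/(1+\beta_*)=q/\theta$ and $\theta_{s_*}=\theta$. The inequality $s_*\ge(1+\beta_*)/2$ is equivalent to $(1-2p)(\theta-q)\ge p(1-\theta)$, which is equivalent to $\theta\ge\theta''$. So we can write

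$$\beta_*=\xi^2,\qquad s_*=\frac{1+\zeta^2}2,\qquad0\le\xi\le\zeta<1,$$

with $\xi=\zeta$ when $\theta=\theta''$.

Let $\bar\xi$ and $\bar\zeta$ be the smallest multiples of $1/N$ strictly above $\xi$ and $\zeta$. Put $\beta=\bar\xi^2$ and $s=(1+\bar\zeta^2)/2$. We bound the two rounding errors.

The log-odds of $\theta_s$ and $\theta$ differ by $\ln(s/s_*)$. This is at most $1/N$, because $\ln(1+y^2)$ is 1-Lipschitz. As a function of the log-odds of its second argument, kl has second derivative at most $1/4$. Hence

$$\mathrm{kl}(\theta\|\theta_s)\le\frac1{8N^2}. \tag{13}$$

Next let $\phi(y)=\mathrm{kl}\big(\frac{\xi^2}{1+\xi^2}\big\|\frac{y^2}{1+y^2}\big)$. Then $\phi(\xi)=0$, and for $y>\xi$,

$$\phi'(y)=\frac{2(y^2-\xi^2)}{y(1+y^2)(1+\xi^2)}\le4(y-\xi).$$

Therefore

$$\phi(\bar\xi)\le\frac2{N^2}. \tag{14}$$

We claim $\bar\zeta<1$. Otherwise $\theta_s=2p$, and (13) gives $\mathrm{kl}(\theta\|2p)\le1/(8N^2)$. If $\theta=\theta'$, then $R(\theta)-r=0$. If $\theta=\theta''$, then $\bar\xi=1$ and $R(\theta)=\theta\phi(1)\le2/N^2$. In both cases (12) gives $J\le17/(8N^2)$, a contradiction.

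So $\beta$ and $s$ determine a pair $(\lambda,b)\in\Gamma_N$. Either $R(\theta)=r$, or $\bar\xi=\bar\zeta$ and $b=1$. In both cases $b(R(\theta)-r)=R(\theta)-r$. By (9) and (11)–(14),

$$H(\lambda,b)=\mathrm{kl}(\theta\|2p)+R(\theta)-r-\mathrm{kl}(\theta\|\theta_s)-b\theta\phi(\bar\xi)\ge J-\frac{17}{8N^2}.$$

Letting $N\to\infty$ shows that $\sup H=J$ whenever $J>0$. This gives (10). □

We can now prove Theorem 1. For $N=\lceil\sqrt{2m}\rceil$,

$$|\Gamma_N|=\frac{N(N-1)}2\le m+\sqrt{m/2}\le1.71\,m.$$

With $\eta=2\delta/(5m)$, the conclusion of Lemma 2 holds throughout $\Gamma_N$ except with probability $0.69\,\delta$. Applying (4) with confidence parameter $2\delta/(e^2\sqrt m)\le0.28\,\delta$ gives (7). So both hold with probability at least $1-\delta$. Fix such a sample.

Take any $Q$ with $\Psi(q,r,\epsilon)<1/2$, and any $p$ strictly between $\Psi(q,r,\epsilon)$ and $1/2$. By (10), $J>\epsilon>17/(16m)\ge17/(8N^2)$. Lemma 3 gives a pair in $\Gamma_N$ with

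$$H(\lambda,b)>\epsilon-\frac{17}{16m}\ge\frac1m\ln\frac1\eta,$$

where the last step uses $\ln\frac52+\frac{17}{16}<2$.

The change-of-measure inequality $E_Qf\le D(Q\|P)+\ln E_Pe^f$, applied to $f(c)=-\lambda\sum_il(c,x_i)$, gives $W_m\ge e^{-m(\lambda q+r)}$. So for this pair,

$$U(\lambda,b)\le\frac{1-\exp\big(-b(\lambda q+r)-\frac1m\ln\frac1\eta\big)}{2(1-s)}<p.$$

The rule minimizes $U$ over the grid, so $l(V_S)<p$. Letting $p$ decrease to $\Psi(q,r,\epsilon)$ proves (8). □

## 5 Proof of Theorem 2

Let $\mathrm{kl}_+(q\|p)$ equal $\mathrm{kl}(q\|p)$ if $q<p$, and zero otherwise. For $0<p<1$, differentiation in $\lambda$ gives

$$\sup_{\lambda>0}\big[-\ln(1-p+pe^{-\lambda})-\lambda q\big]=\mathrm{kl}_+(q\|p).$$

At $b=1$ we have $2(1-s)=1-e^{-\lambda}$. The infimum in (6) restricted to $b=1$ lies in $[0,1]$, and it is below $p$ exactly when $\mathrm{kl}_+(q\|p)>r+\epsilon$. It therefore equals $K(q,r+\epsilon)$. This proves the inequality in (a).

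For the equality, suppose the expression in (6) has value $p\ge1/2$ at $(\lambda,b)$. Consider

$$\psi(y)=\ln\big(1-2p+2pe^{-ya(\lambda)}\big).$$

Since $1-2p\le0$, this function is concave on the interval where it is defined. Also $\psi(0)=0$ and $\psi(b)=-b(\lambda q+r)-\epsilon$. If $\psi(1)$ is defined, then $\psi(1)\le\psi(b)/b\le-(\lambda q+r)-\epsilon$, that is,

$$1-2p+2pe^{-a(\lambda)}\le e^{-(\lambda q+r)-\epsilon}.$$

If $\psi(1)$ is not defined, this inequality holds because its left side is nonpositive. So the value at $(\lambda,1)$ is at most $p$. When $\Psi\ge1/2$ this applies to every pair, and the infimum may be restricted to $b=1$. This proves (a).

For (b), each expression in (6) is continuous and increasing in $\epsilon$. Exchanging two infima gives $\Psi(q,r,\epsilon)\downarrow\Psi(q,r,0)$.

The hypotheses give $q<1/2$ and $0<r<\mathrm{kl}(q\|1/2)=R(1)$. So there is a unique $p_0\in(q,1/2)$ with $R(2p_0)=r$, and this equation is (3). For $0<p<1/2$, we have $J>0$ exactly when $R(2p)>r$, that is, when $p>p_0$. By (10), $\Psi(q,r,0)=p_0$.

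Finally, let $d=p_0-q>0$ and $f(y)=(y+d)\ln(1+d/y)$. Then $f'(y)=\ln(1+d/y)-d/y<0$. Since $1-p_0>p_0$,

$$\mathrm{kl}(q\|p_0)=q\ln\frac q{p_0}+f(1-p_0)<q\ln\frac q{p_0}+f(p_0)=r.$$

Hence $p_0<K(q,r)$. □

## 6 Proof of Theorems 3 and 4

We begin with Theorem 3. Put $A=\ln(6m^2/\delta)$. Let $\bar X$ be an average of $n$ independent variables in $[0,1]$, with $E\bar X=\mu$. Hoeffding's inequality [12, Theorem 1] bounds the probability of a deviation from $\mu$ to $y$ or beyond by $e^{-n\,\mathrm{kl}(y\|\mu)}$. Since $\mathrm{kl}(y\|\mu)\ge(\sqrt y-\sqrt\mu)^2$,

$$\Pr\left(\big|\sqrt{\bar X}-\sqrt\mu\big|>\sqrt{A/n}\right)\le2e^{-A}. \tag{15}$$

For each pair in $\Gamma_N$ and each $t\in\{0,\dots,m-1\}$, draw a committee $T_t\sim V_t$, independently given $S$. Let $e_t$ be its average loss on $x_{t+1},\dots,x_m$, and put $d_t=\sqrt{A/(m-t)}$. Among the committees belonging to the pair that defines $V_S$, output one that minimizes $\sqrt{e_t}+d_t$. Call it $T$.

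For a fixed pair, $T_t$ is independent of $x_{t+1},\dots,x_m$. So (15) gives

$$\big|\sqrt{e_t}-\sqrt{l(T_t)}\big|\le d_t \tag{16}$$

for all pairs and all $t$, except with probability $2m|\Gamma_N|e^{-A}$.

Given $S$, the selected pair is fixed, and its variables $l(T_t)$ are independent with average mean $l(V_S)$. So, except with probability $2e^{-A}$,

$$\sqrt{\frac1m\sum_tl(T_t)}\le\sqrt{l(V_S)}+\sqrt{A/m}. \tag{17}$$

These failure probabilities total at most $6m^2e^{-A}=\delta$. When (16) and (17) hold, we use $\sum_{n=1}^mn^{-1/2}\le2\sqrt m$ and the concavity of the square root to get

$$\begin{aligned}\sqrt{l(T)}&\le\min_t\big(\sqrt{e_t}+d_t\big)\le\frac1m\sum_t\big(\sqrt{l(T_t)}+2d_t\big)\\&\le\sqrt{\frac1m\sum_tl(T_t)}+4\sqrt{A/m}\le\sqrt{l(V_S)}+5\sqrt{A/m}.\end{aligned}$$

Combining this with Theorem 1 proves Theorem 3. □

For Theorem 4 we use three standard facts. First, for integers $0\le k\le n$ with $n\ge1$,

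$$\Pr(\mathrm{Bin}(n,\pi)\le k)\ge\frac{e^{-n\,\mathrm{kl}_+(k/n\,\|\,\pi)}}{n+1}. \tag{18}$$

For $\pi\ge k/n$ this is the lower bound on the probability of a type [6, Chapter 11], and for smaller $\pi$ it follows by monotonicity. Second, $\Pr(\mathrm{Bin}(n,\pi)\le\lceil n\pi\rceil)\ge1/2$ [14]. Third, among $M$ independent events of probability at least $\pi$ each, one occurs with probability at least $1-e^{-M\pi}\ge0.6\min\{1,M\pi\}$.

For part (a), the inputs are the vectors $u\in\{0,1\}^M$ and one further point $*$. Concept $i$ predicts $u_i$ on $u$, and $0$ on $*$. With probability $1-2p$, the input is $*$ and the label is $0$. With probability $2p$, the input is a uniform vector and the label is an independent fair bit; call such an instance *noisy*. Every predictor errs with probability $1/2$ on a new noisy instance, so its error is at least $p$.

By (10), $J\le\epsilon_-$. Let $\theta$ attain the minimum defining $J$, and put $n=\lceil\theta m\rceil\le m$. Let $\mathcal E$ be the event that at most $n$ instances of the sample are noisy. By (18),

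$$\Pr(\mathcal E)\ge\frac{e^{-m\,\mathrm{kl}(\theta\|2p)}}{m+1}.$$

Given that exactly $n'\le n$ instances are noisy, the concepts' error counts are independent $\mathrm{Bin}(n',1/2)$ variables. Each is at most $qm$ with probability at least

$$\Pr\big(\mathrm{Bin}(n,\tfrac12)\le qm\big)\ge\frac{e^{-mR(n/m)}}{m+1}\ge\frac{e^{-mR(\theta)}}{2(m+1)}.$$

The first inequality is trivial if $n\le qm$ and follows from (18) otherwise. The second holds because $R$ is $(\ln2)$-Lipschitz. By the choice of $M$, some concept has training error at most $q$ with probability at least

$$0.6\,e^{-m(R(\theta)-r)_+}\Pr(\mathcal E).$$

If $\epsilon_->0$, this is at least $0.6\,e^{-mJ}/(m+1)\ge1.2\,\delta$. If $\epsilon_-=0$, then $J=0$, so $\theta=2p$ and $R(\theta)\le r$. In that case $\Pr(\mathcal E)\ge1/2$, and the probability is at least $0.3>\delta$. This proves (a).

For part (b), use the same concepts. Let the coordinates of $u$ be independent Bernoulli variables with mean $p$, and let the label always be $0$. Then $l(Q)=p$ for every $Q$. The error counts are independent $\mathrm{Bin}(m,p)$ variables, and $\mathrm{kl}_+(q\|p)\le r+\epsilon_-$. By (18), some count is at most $qm$ with probability at least $0.6\min\{1,2e^{-m\epsilon_-}\}$. This exceeds $\delta$, because $e^{-m\epsilon_-}\ge\delta$ and $\delta\le1/4$. □

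## 7 Conclusion

Given only a training loss and a divergence from the prior, model averaging has a strictly better guarantee than stochastic model selection. For binary classification the best possible guarantee is $\Psi$, up to logarithmic terms, and random committees of three concepts attain it. The rule has a computational cost that (1) does not: it must sample from Gibbs posteriors, even though any posterior can certify its performance. Two questions remain open. One is whether the gain is available to a learner that searches only part of the concept class. The other is whether a single deterministic vote can attain the optimal dependence on $\delta$ as well as the optimal leading term.
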